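# Optimal piecewise linear bounding of piecewise polynomial functions, to any accuracy, in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed integer nonlinear problems are often solved by bounding their univariate terms with piecewise linear functions. When discontinuities are allowed, Ngueveu showed that the number of pieces is minimized by making each piece in turn as long as possible. The resulting algorithms build the pieces one at a time, and their number can be exponential in the number of digits of the tolerance. We show that this enumeration can be avoided.

Let the admissible region lie between continuous piecewise polynomials $l<u$ with rational data. In time polynomial in the input length and in $b$, we compute an implicit description of a piecewise linear function that has no more pieces than the optimum and leaves the region by at most $2^{-b}$. Any piece can be retrieved from its index in polynomial time. The result extends to pieces of any fixed degree. As a consequence, the least uniform error attainable with $n$ pieces can be computed within $2^{-b}$ in time polynomial in $\log n$ and $b$. This holds for continuous piecewise polynomials with rational data, and for every fixed analytic function that can be evaluated in polynomial time.

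For polynomials of degree $d$ under an absolute tolerance, we also show that the classical asymptotic formula for the number of pieces has additive error $O(d)$ at every tolerance. In contrast, counting the pieces on a given subinterval is #P-hard for a certain smooth convex function.

**Keywords:** Nonlinear programming, Piecewise linear bounding, Corridor fitting, Computational complexity

**MSC:** 90C30, 41A15, 68Q25

## 1 Introduction

Cost, loss and efficiency curves turn many planning problems into mixed integer nonlinear problems. A common solution method replaces each curve with piecewise linear (pwl) under- and over-estimators, and solves the resulting mixed integer linear programs. The size of these programs grows with the number of line-segments. One therefore looks for the fewest line-segments that respect a given tolerance.

Ngueveu (2019, Theorem 3.3) settled the structure of this problem for non necessarily continuous (nnc) pwl functions. For every continuous $f$ on a compact interval and every $\delta>0$, some optimal nnc $\delta$-approximator has all its line-segments of maximal length, given their left endpoints. The optimal number $n^*$ of line-segments is thus obtained after $n^*$ maximizations.

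This procedure takes exponential time. For $f(x)=x^2$ on $[0,1]$ one has $n^*=\lceil(8\delta)^{-1/2}\rceil$, while $\delta=2^{-k}$ is written with about $k$ bits. The cost is unavoidable if all line-segments must be listed, but several natural questions have short answers. How many line-segments does a tolerance require? What tolerance can $n$ line-segments reach? Which line-segment covers a given point? Since each breakpoint is defined from the previous one, it is not clear that these questions can be answered any faster.

We show that they can be answered in polynomial time, up to a numerical accuracy $2^{-b}$ on the tolerance, when the input is a continuous piecewise polynomial with rational data. Its degree is part of the input, and no convexity is assumed. Wherever many line-segments are needed, the map from one breakpoint to the next is holomorphic and close to the identity. Its iterates can then be computed by repeated squaring.

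## 2 State of the art

Rebennack and Kallrath (2015) computed continuous pwl approximators with the fewest breakpoints by non-convex programming. Warwicker and Rebennack (2025) obtained a much faster method by combining discretization with a geometric algorithm. For nnc approximators, Codsi et al. (2025) extended the approach of Ngueveu (2019) to *corridors* $l\le g\le u$, which cover absolute and relative tolerances. The review by Duguet et al. (2026) presents their method, LinA, as the state of the art for this problem. Its running time is described as quasi-logarithmic, owing to a dichotomy search. The line-segments are nevertheless generated one after the other, so at least $n^*$ operations are performed. Maximal pieces of higher degree are also a standard tool; see for example Creutzig et al. (2007).

The number of pieces has been studied asymptotically. Under smoothness assumptions, $n^*\sim\frac1{4\sqrt\delta}\int\sqrt{|f''|}$ as $\delta\to0$ (Frenzen et al., 2010). The corresponding knot density for higher degrees appears in de Boor (1973). Ludwig (1998) gave a second-order expansion for the related approximation of smooth convex curves. Such limits do not determine $n^*$ or the breakpoints at a given tolerance.

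Fast iteration has precedents in other fields. Braverman (2006) computes very long iterates of a holomorphic map near a parabolic fixed point in polynomial time. Analytic maps close to the identity are exponentially close to flows, a theorem of Neishtadt made explicit by Gelfreich and Vieiro (2024). Repeated squaring of such maps is a known numerical device (Arsigny et al., 2006). Proposition 4.1 below is a version of that device with a bound on its bit complexity.

This paper makes four contributions:

1. a polynomial-time version of the theorem of maximal pieces, with accuracy $2^{-b}$, for piecewise polynomial corridors and pieces of any fixed degree (Theorem 4.2);
2. the computation of the best error with $n$ pieces in time polynomial in $\log n$ and $b$, for piecewise polynomials and for fixed efficiently evaluable analytic functions (Corollary 4.3);
3. a formula for $n^*$ with additive error $O(d)$, for polynomials of degree $d$ under an absolute tolerance (Corollary 5.3);
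4. a proof that smoothness and convexity alone do not permit such an algorithm, unless #P can be solved in polynomial time (Proposition 6.1).

We know of no earlier algorithm for the first two tasks whose running time is sublinear in the number of pieces.

## 3 Maximal pieces in piecewise polynomial corridors

Fix an integer $m\ge1$ and let $\nu=m+1$. Pieces are polynomials of degree at most $m$, so the pwl case is $m=1$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $m$. Running times count bit operations. In Sections 3 and 4 the domain is scaled to $[0,1]$.

**Definition 3.1** *(corridor).* A corridor is a pair of continuous functions $l<u$. Its width is $w=u-l$. A polynomial $g$ of degree at most $m$ *fits* on an interval if $l\le g\le u$ there, and the interval is then *feasible*. The least number of closed feasible intervals into which $[0,1]$ can be divided is $n^*(l,u)$. The *breakpoint map* is
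$$T(x)=\max\{y\in[x,1]:[x,y]\text{ is feasible}\}.$$

The maximum exists by compactness, and $T$ is nondecreasing. The $\delta$-approximators of $f$ correspond to the corridor $(f-\delta,f+\delta)$. For $f>0$, the estimators with relative tolerance $\epsilon$ correspond to $((1-\epsilon)f,f)$ and $(f,(1+\epsilon)f)$.

We use the theorem of maximal pieces in the following form:
$$\text{if }x_0=0\text{ and }T(x_{i-1})\le x_i\le1\text{ for all }i,\text{ then }x_i=1\text{ for some }i\le n^*(l,u).\tag{1}$$
Indeed, if the $y_i$ are optimal breakpoints, induction gives $x_i\ge T(x_{i-1})\ge T(y_{i-1})\ge y_i$.

**Definition 3.2** *(explicit and indexed functions).* A function is *explicit* if it is continuous, piecewise polynomial, and given by its rational knots and the full lists of its rational coefficients. An *indexed function* has rational breakpoints $0=x_0<\dots<x_n=1$ and pieces $g_1,\dots,g_n$ with rational coefficients. It is given by $n$ in binary and by a table, from which a fixed algorithm computes $x_i$ and $g_i$ in time polynomial in the length of this description.

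An indexed function need not be continuous. The piece covering a given point is found by dichotomy on $i$.

Let $l<u$ be explicit, of degree at most $d\ge1$ and total input length $L$. Their knots cut $[0,1]$ into *input intervals*. We use the following result of Collins (1975): first-order sentences over the reals, with rational coefficients and a fixed number of variables, can be decided in polynomial time. In particular, the feasibility of a rational interval, which is a sentence in $m+2$ variables, can be decided in polynomial time.

Let $H\ge2$ be a power of two that bounds $|l|$, $|u|$, $|l'|$, $|u'|$, $|l^{(\nu)}|$ and $1/w$ on every input interval. The minimum of $w$ is attained at a knot or at a zero of $w'$. It is therefore a nonzero root of an integer polynomial of polynomial size, obtained as a resultant. By Cauchy's root bound, $\log H$ can be taken polynomial in $L$, and such an $H$ is found by doubling.

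Given an integer $b\ge1$, put
$$\eta=2^{-b},\qquad \tau=\frac1{2H^2},\qquad \gamma=\frac{\eta}{K_0H^3},$$
where $K_0\ge8$ is a sufficiently large power of two depending only on $m$.

**Proposition 3.3** *For every $x$, $T(x)\ge\min(1,x+\tau)$. Moreover, the following can be computed in time polynomial in $L$, $b$ and the length of the arguments:*

1. *given a rational $x<1$, a multiple $y\le1$ of $\gamma$ with $T(x)\le y\le T(x)+\gamma$;*
2. *given rationals $x<y\le\min(1,T(x)+2\gamma)$, a piece $g$ with rational coefficients and $l-\eta\le g\le u+\eta$ on $[x,y]$.*

**Proof** At $x$, the constant $(l(x)+u(x))/2$ is at distance at least $1/(2H)$ from both boundaries. These are $H$-Lipschitz, which proves the first claim.

For item 1, find by dichotomy the largest multiple $y'\le T(x)$ of $\gamma$, and return $\min(1,y'+\gamma)$.

For item 2, let $\hat g$ fit on $[x,T(x)]$. If $y>T(x)$, this interval has length at least $\tau\ge2\gamma$, and $|\hat g|\le H$ on it. By equivalence of norms on polynomials of degree at most $m$, we get $|\hat g'|=O(H/\tau)=O(H^3)$ on $[x,y]$. In all cases, $\hat g$ leaves the corridor on $[x,y]$ by at most $O(\gamma H^3)\le\eta/2$.

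Represent a piece by its values at $m+1$ equidistant points of $[x,y]$. Start from the cube $[-2H,2H]^{m+1}$ and halve its sides repeatedly. Each time, use the decision procedure to keep a closed subcube containing a piece that fits $(l-\eta/2,u+\eta/2)$ on $[x,y]$. After $O(\log(H/\eta))$ halvings, any vertex represents a polynomial within $\eta/2$ of such a piece. ∎

We next isolate the regions where many pieces are needed. Let $\kappa\in(0,1/10]$ be a rational constant, to be fixed in Proposition 3.5. A subinterval $[c-r,c+r]$ of an input interval is *regular* if both polynomials $q=l^{(\nu)}$ and $q=w$ satisfy
$$\sum_{k\ge1}\frac{|q^{(k)}(c)|}{k!}(24r)^k\le\kappa|q(c)|.\tag{2}$$
This is the usual exclusion test of subdivision methods for polynomial roots. On a regular interval, define $h>0$ by
$$(rh)^\nu\,|l^{(\nu)}(c)|=\nu!\,4^m\,w(c),\tag{3}$$
with $h=\infty$ if $l^{(\nu)}(c)=0$. An interval is *fine* if it is regular and $h\le1$.

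**Proposition 3.4** *In time polynomial in $L$, the domain can be divided into rational intervals, called cells, with the following property. If a cell $[c-r,c+r]$ is not fine, then $T(x)\ge\min(c+r,\,x+r/4)$ for every $x$ in it.*

**Proof** Bisect each input interval recursively, stopping at intervals that are regular or have length at most $\tau$. The depth is $O(\log H)$.

Condition (2) holds if $q$ is constant. Otherwise, suppose that all complex zeros of $q$ are at distance at least $\Delta=48dr/\kappa$ from $c$. Factoring $q$ bounds the left side of (2) by
$$|q(c)|\big((1+24r/\Delta)^d-1\big)\le|q(c)|(e^{\kappa/2}-1)\le\kappa|q(c)|.$$
So a non-regular interval has its center within $48dr/\kappa$ of one of at most $2d$ zeros. Centers at the same depth are at least $2r$ apart. Each input interval therefore yields $O(d^2\log H)$ cells.

For cells of length at most $\tau$, the property follows from Proposition 3.3. On a regular cell with $h>1$, we have $|l^{(\nu)}|\le1.1\,\nu!\,4^mw(c)/r^\nu$ and $w\ge0.9\,w(c)$. Hence the Taylor polynomial of degree $m$ of $l$ at $x$ stays within $0.275\,w(c)$ of $l$ up to $\min(c+r,x+r/4)$. Adding $0.45\,w(c)$ makes it fit. ∎

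On a fine cell, we use the polynomials of its input interval at complex arguments and put
$$U(z)=\frac{l^{(\nu)}(c+rz)}{l^{(\nu)}(c)},\qquad W(z)=\frac{w(c+rz)}{w(c)}.$$
By (2), $|U-1|\le\kappa$ and $|W-1|\le\kappa$ for $|z|\le24$.

**Proposition 3.5** *Let $\kappa$ be small enough, depending only on $m$. For every fine cell there is a function $F$, holomorphic on $|z|<22$ and real on the real axis, such that:*

1. *$|F(z)-z-h|\le h/4$;*
2. *for $z\in[-1,1)$, $T(c+rz)=c+rF(z)$ if $F(z)<1$, and $T(c+rz)\ge c+r$ otherwise;*
3. *$F$ can be evaluated on $|z|\le2$ within $2^{-\beta}$ in time polynomial in $L$ and $\beta$.*

**Proof** *The alternation system.* Let $C_\nu$ be the Chebyshev polynomial of degree $\nu$, and let $e(t)=(1\pm C_\nu(2t-1))/2$. Choose the sign so that the constant $e^{(\nu)}=\pm\nu!\,4^m$ has the sign opposite to $l^{(\nu)}(c)$. The polynomial $e$ takes the values 0 and 1 alternately at points $0=t_0<\dots<t_\nu=1$. The zeros of $e'$ are $t_1,\dots,t_m$, and they are simple.

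For $|z|<22$ and $|t|\le2$, let $R_z(t)$ be the $\nu$-fold integral from 0 of $e^{(\nu)}\cdot(U(z+ht)-1)$. For a polynomial $v$ of degree at most $m$, set
$$\psi(t)=\frac{e(t)+v(t)+R_z(t)}{W(z+ht)}.$$
By (3), the numerator has the same $\nu$-th derivative as $-l(c+rz+rht)/w(c)$. Thus, for real $z$ and $v$, there is a piece $g$ such that
$$\psi(t)=\frac{g-l}{w}(c+rz+rht).\tag{4}$$

Put $s_0=0$ and consider the $2\nu$ equations
$$\psi(s_j)-e(t_j)=0\quad(0\le j\le\nu),\qquad\psi'(s_j)=0\quad(1\le j\le m)\tag{5}$$
in the unknown $X=(v,s_1,\dots,s_\nu)\in\mathbb C^{2\nu}$. Write them as $\Phi_z(X)=0$. For $m=1$ they describe a chord of one boundary that is tangent to the other, as in Ngueveu (2019, Proposition 4.3).

*Solution of the system.* Let $\Phi$ be the map obtained by replacing $\psi$ with $e+v$ in (5). It vanishes at $X_0=(0,t_1,\dots,t_\nu)$, and its Jacobian there is invertible. Indeed, the polynomial component of a kernel vector vanishes at $t_0,\dots,t_m$, so it is zero. The other components then vanish because $e''(t_j)\ne0$ for $1\le j\le m$ and $e'(1)\ne0$.

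Choose an invertible rational matrix $A$ close to the inverse of this Jacobian. Choose a closed ball $B$ about $X_0$, of radius $a\le1/4$ in the maximum norm, on which $X\mapsto X-A\Phi(X)$ is $\frac14$-Lipschitz. These choices depend only on $m$ and on the sign in $e$.

For $X\in B$, the difference $\psi-e-v$ and its derivatives in the coefficients of $v$ are $O(\kappa)$ on $|t|\le2$, uniformly in $z$. Since $|s_j|\le5/4$, Cauchy's estimates show that $\Phi_z-\Phi$ and its derivative in $X$ are $O(\kappa)$ on $B$. For small $\kappa$, the map
$$X\mapsto X-A\Phi_z(X)\tag{6}$$
is therefore $\frac12$-Lipschitz on $B$ and moves $X_0$ by $O(\kappa)\le a/4$. It sends $B$ into the concentric ball of radius $3a/4$.

The iterates of (6) from $X_0$ are holomorphic in $z$, real for real $z$, and uniformly convergent. Their limit $X(z)=X_0+O(\kappa)$ solves (5). Define $F(z)=z+h\,s_\nu(z)$. Item 1 follows from $|s_\nu-1|<1/4$.

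For item 3, note that $h$ is the $\nu$-th root of a rational number. The map (6) is an explicit rational expression whose denominators are bounded away from zero, so it can be evaluated in polynomial time. Since it is a contraction, $O(\beta)$ iterations, each with error $2^{-\beta-O(1)}$, suffice.

*Maximality.* Let $z\in[-1,1)$ and $X=X(z)$. Then $\psi-e$ is $O(\kappa)$ in $C^2[0,5/4]$. For small $\kappa$, we have $s_0<\dots<s_\nu$, and $\psi'$ has exactly $m$ zeros in $[0,5/4]$, namely $s_1,\dots,s_m$. By (5), $\psi$ stays in $[0,1]$ on $[0,s_\nu]$ and leaves $[0,1]$ immediately after $s_\nu$. By (4), the piece $g$ fits from $c+rz$ up to $c+r\min(1,F(z))$.

Suppose that $F(z)<1$ and that a piece $\tilde g$ fits from $c+rz$ to a point beyond $c+rF(z)$. Then $\tilde g-g$ is alternately nonnegative and nonpositive at the $m+2$ contact points of $g$. Its divided difference at these points is zero, and is a sum of terms of one sign. All the terms vanish, so $\tilde g=g$. This is impossible because $g$ leaves the corridor. ∎

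## 4 From maximal pieces to a polynomial-time algorithm

A fine cell contains about $2/h$ breakpoints, which can be exponentially many. The next proposition crosses them in blocks. We write $S^k$ for the $k$-th iterate of a map $S$.

**Proposition 4.1** *Let $N,\beta\ge1$ be integers. Let $S$ be holomorphic on $|z|<22$ and real on the real axis, with $|S(z)-z|\le2/N$. For $1\le k\le N$ and rational $z\in[-1,1]$, one can compute a dyadic number of $O(\beta+\log N)$ bits within $2^{-\beta}$ of $S^k(z)$. The computation evaluates $S$ only on $|z|\le2$. The number and precision of these evaluations, and the remaining time, are polynomial in $\beta$, $\log N$ and the length of $z$.*

**Proof** For $k\le N$, the iterate $S^k$ is holomorphic on $|z|<20$, and $|S^k(z)-z|\le2k/N\le2$. By Cauchy's estimates, the $i$-th Taylor coefficient of $S^k(z)-z$ at 0 has modulus at most $2\cdot16^{-i}$. So on $|z|\le8$, the Taylor polynomial of $S^k$ of degree $M\ge1$ has error at most $2^{1-M}$. Cauchy's estimates also give $|(S^k)'|\le2$ on this disc.

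Let $J=\lfloor\log_2N\rfloor$. For $0\le j\le J$, put
$$S_j=S^{2^j},\qquad\theta_j=2^{j+1}/N,\qquad r_j=8-2\theta_j\in[4,8].$$
Let $\varepsilon=2^{-\beta-J-2}$, and choose $M=O((\beta+J)^2)$ with $3\cdot2^{-M}(3M+4)^J\le\varepsilon$. We construct real polynomials $P_j$ of degree at most $M$ such that
$$\varepsilon_j:=\max_{|z|\le r_j}|P_j(z)-S_j(z)|\le3\cdot2^{-M}(3M+4)^j.\tag{7}$$
Changing each coefficient by at most $2^{-5M}$ changes such a polynomial by at most $(M+1)8^M2^{-5M}\le2^{-M}$ on $|z|\le8$.

For $i\le M$, the average of $S(\zeta)\zeta^{-i}$ over the $2M$-th roots of unity $\zeta$ differs from the $i$-th Taylor coefficient of $S$ by at most $4\cdot16^{-2M}$. Evaluations with $O(M)$ bits therefore give these coefficients within $2^{-5M}$. This defines $P_0$ and proves (7) for $j=0$.

For $j<J$, obtain $P_{j+1}$ by truncating $P_j\circ P_j$ at degree $M$ and rounding its coefficients to multiples of $2^{-5M}$. Let $|z|\le r_{j+1}=r_j-2\theta_j$. Since $\varepsilon_j\le\varepsilon\le\theta_j$, both $S_j(z)$ and $P_j(z)$ lie in the disc of radius $r_j$. Hence
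$$|P_j(P_j(z))-S_{j+1}(z)|\le\varepsilon_j+2\varepsilon_j.$$
By Cauchy's estimates, each term of the Taylor series of this difference is also at most $3\varepsilon_j$ on $|z|\le r_{j+1}$. Adding the truncation error of $S_{j+1}$ and the rounding error gives
$$\varepsilon_{j+1}\le3(M+1)\varepsilon_j+3\cdot2^{-M},$$
which proves (7). Since $|P_j|\le4$ on the unit disc, all coefficients have $O(M)$ bits. The construction thus takes polynomial time.

To compute $S^k(z)$, apply successively the $P_j$ corresponding to the nonzero binary digits of $k$, rounding each result to a multiple of $\varepsilon$. The exact intermediate points have modulus at most 3. As long as the error is at most 1, the computed points lie in $|z|\le4$, and one stage turns an error $\xi$ into at most $2\xi+2\varepsilon$. There are at most $J+1$ stages, so the error never exceeds $2^{J+2}\varepsilon=2^{-\beta}$. ∎

Algorithm 1 adds a small shift to $F$, so that rounding errors never make a piece shorter than the maximal one.

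**Algorithm 1** Indexed corridor fitting

**Input:** explicit $l<u$; integer $b\ge1$
**Output:** number of pieces $n$; table of records

1. Compute $H$, $\gamma$ and the cells. Set $x:=0$ and $n:=0$.
2. **While** $x<1$:
   - Find the cell with $c-r\le x<c+r$, and set $z_0:=(x-c)/r$.
   - **If** the cell is fine and $N:=\lfloor(1-z_0)/(2h)\rfloor\ge1$, make a *block*. Let $S=F+\gamma/r$. For $1\le k\le N$, let $z_k$ denote the approximation of $S^k(z_0)$ given by Proposition 4.1 with $2^{-\beta}=\gamma/4$. Record $(n,N,c,r,z_0)$ and compute only $z_N$. Set $x:=c+rz_N$ and $n:=n+N$.
   - **Else**, make a *single step*. Compute $y$ by item 1 of Proposition 3.3 and record $(n,x,y)$. Set $x:=y$ and $n:=n+1$.

The breakpoints of a block are the numbers $c+rz_k$. They are well defined because the computation of $z_k$ is deterministic.

**Theorem 4.2** *Fix $m\ge1$. Let $l<u$ be explicit, of input length $L$, and let $\eta=2^{-b}$. In time polynomial in $L$ and $b$, Algorithm 1 computes an indexed function such that, for $1\le i\le n$,*
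$$T(x_{i-1})\le x_i\le T(x_{i-1})+\eta,\tag{8}$$
$$l-\eta\le g_i\le u+\eta\quad\text{on }[x_{i-1},x_i].\tag{9}$$
*Its number of pieces satisfies*
$$n^*(l-\eta,u+\eta)\le n\le n^*(l,u).\tag{10}$$

**Proof** *Correctness.* We prove (8) with $2\gamma\le\eta$ in place of $\eta$. For a single step this is Proposition 3.3.

Consider a block, and let $\gamma'=\gamma/r\ge\gamma$. By (3), $(rh)^\nu\ge H^{-2}$, so $rh\ge1/H$ and $\gamma'\le h/4$. Also $hN\le1$, so $N\le H$. Proposition 3.5 gives
$$|S(z)-z|\le3h/2\le2/N,$$
and Proposition 4.1 applies. Since $|S'|\le2$ on $|z|\le8$, we have $|z_{k+1}-S(z_k)|\le3\gamma/4<\gamma'$. Therefore
$$F(z_k)<z_{k+1}<F(z_k)+2\gamma'\qquad(0\le k<N).\tag{11}$$
In particular $z_{k+1}\ge z_k+3h/4$. Moreover,
$$z_N\le z_0+\tfrac32hN+\gamma/4<z_0+2hN\le1.$$
So all the $z_k$ lie in $[-1,1)$, and $F(z_k)<1$ for $k<N$. Item 2 of Proposition 3.5 turns (11) into (8), with $2\gamma$ in place of $\eta$.

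Item 2 of Proposition 3.3 then supplies pieces satisfying (9). The left inequality of (10) follows from (9), and the right one from (1) and (8).

*Running time.* By Proposition 3.4, at most eight steps start in a cell that is not fine. In a fine cell, a block has $N\ge(1-z_0)/(4h)$, so
$$1-z_N\le1-z_0-\tfrac34hN\le\tfrac{13}{16}(1-z_0).$$
Blocks occur only while $1-z_0\ge2h\ge2/H$. The cell therefore contains $O(\log H)$ blocks. Afterwards $1-z_0<2h$, and each single step either advances $z_0$ by at least $3h/4$ or leaves the cell. At most three such steps occur. The total number of records is thus polynomial in $L$.

Every breakpoint is either a multiple of $\gamma$, or of the form $c+rz$ with $z$ a dyadic number of $O(b+\log H)$ bits. Bit lengths therefore do not accumulate from one record to the next. As $h^\nu$ is rational, the test $h\le1$ and the integer $N$ can be computed exactly. Each record then takes polynomial time by Propositions 3.3, 3.5 and 4.1.

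Given $i$, one finds the record containing piece $i$, reads or computes $x_{i-1}$ and $x_i$, and applies item 2 of Proposition 3.3. This also takes polynomial time. ∎

Under- and over-estimators must not leave their corridor at all. If $2\eta<\min w$, applying the theorem to $(l+\eta,u-\eta)$ gives a function that fits $(l,u)$ exactly and has at most $n^*(l+\eta,u-\eta)$ pieces.

For a continuous function $f$, write
$$n^*(\delta)=n^*(f-\delta,f+\delta),\qquad E_n=\inf\{\delta>0:n^*(\delta)\le n\}.$$
We say that $f$ is *evaluable in polynomial time* if $f(x)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the length of the rational $x$.

**Corollary 4.3** *Let $f$ be either an explicit function given as input, or a fixed function that is analytic on $[0,1]$ and evaluable in polynomial time. The following tasks take time polynomial in $b$ and the length of the other inputs.*

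1. *Given $n$ in binary, compute $E_n$ within $2^{-b}$, together with an indexed function that has at most $n$ pieces and error at most $E_n+2^{-b}$.*
2. *Given a rational $\delta>\eta=2^{-b}$, compute an integer $n^-$ and an indexed function with $n^+$ pieces and error at most $\delta$, such that*
$$n^*(\delta+\eta)\le n^-\le n^*(\delta)\le n^+\le n^*(\delta-\eta).\tag{12}$$

*Moreover, let $\Lambda\ge1$ be a Lipschitz constant of $f$, let $\delta_0\in(0,1]$ and $k\ge1$, and suppose that $\eta\le2^{-k-1}\delta_0^2/\Lambda$. Then $n^-=n^+$ for all rational $\delta\in[\delta_0,2\delta_0]$ outside finitely many intervals of total length at most $2^{-k}\delta_0$. For these tolerances the output is exactly feasible and certified optimal.*

**Proof** An explicit $\tilde f$ within $\eta/4$ of $f$ can be computed in polynomial time. In the analytic case, round the Chebyshev interpolant of degree proportional to $b$; these interpolants converge geometrically (Trefethen, 2013, Theorem 8.2).

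For a rational $\delta>0$, apply Theorem 4.2 with accuracy $\eta/2$ to the corridor $\tilde f\pm(\delta+\eta/4)$. It contains the corridor $f\pm\delta$. The output thus has $\hat n(\delta)\le n^*(\delta)$ pieces, and its error with respect to $f$ is at most $\delta+\eta$. Taking $n^-=\hat n(\delta)$ and $n^+=\hat n(\delta-\eta)$ proves item 2.

For item 1, use $\eta=2^{-b-1}$. Call an integer $j$ *good* if $j\ge1$ and $\hat n(j\eta)\le n$. Zero is not good, and $j$ is good when $j\eta>\max|f|$. Dichotomy finds a $j$ that is not good and such that $j+1$ is good. Then $E_n\ge j\eta$, and the function computed for $j+1$ has error at most $(j+2)\eta$.

Finally, constant pieces give $n^*(\delta_0/2)\le1+\Lambda/\delta_0$. The nonincreasing integer function $n^*$ therefore has at most $\Lambda/\delta_0$ jumps above $\delta_0/2$. The two ends of (12) agree unless $\delta$ is within $\eta$ of one of them. The exceptional intervals have total length at most $2\eta\Lambda/\delta_0\le2^{-k}\delta_0$. ∎

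## 5 Number of pieces under an absolute tolerance

If an additive error is acceptable, $n^*(\delta)$ is given by an integral. In this section $\mathbb D$ is any compact interval and $f\in C^{\nu+2}(\mathbb D)$. Put
$$p=f^{(\nu)},\qquad\mu=\nu!\,2^{2m+1},\qquad\rho=\Big(\frac{|p|}{\mu\delta}\Big)^{1/\nu},\qquad\lambda=\frac1\rho.$$
For $m=1$, this gives $\rho=\sqrt{|f''|}/(4\sqrt\delta)$.

Let $E(K)$ be the least uniform error of a single piece on an interval $K$. It is continuous in the endpoints of $K$. A classical formula of Bernstein (see Phillips, 2003, Chapter 2) states that, for some $\xi\in K$,
$$E(K)=\frac{|p(\xi)|\,|K|^\nu}{\mu}=\delta\big(|K|\rho(\xi)\big)^\nu.\tag{13}$$

**Proposition 5.1** *Suppose that $p\ne0$ and $|\lambda'|\le1/2$ on $K$, and that $E(K)\le\delta$. Then $\int_K\rho\le2$. If $E(K)=\delta$, then also*
$$\int_K\rho\ge\frac12,\qquad\int_K\rho=1+O(\sigma_K^2+\omega_K),$$
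*where $\sigma_K=\max_K|\lambda'|$ and $\omega_K=\max_K\lambda'-\min_K\lambda'$.*

**Proof** Write $K=[c-r,c+r]$ and $\lambda_0=\lambda(c)$. By (13), $2r\le\lambda(\xi)\le\lambda_0+r/2$. Thus $r\le2\lambda_0/3$, and $\lambda/\lambda_0\in[2/3,4/3]$ on $K$. This gives the upper bound. If $E(K)=\delta$, then $2r=\lambda(\xi)$, which gives the lower bound.

Let $\alpha=r\lambda'(c)/\lambda_0$ and $\varepsilon=\sigma_K^2+\omega_K$. For $|t|\le1$, the ratio $\lambda(c+rt)/\lambda_0$ equals $1+\alpha t+O(\omega_K)$ and is within $\sigma_K$ of 1. Hence
$$\big(\lambda_0\rho(c+rt)\big)^j=1-j\alpha t+O(\varepsilon)\qquad(j\in\{1,\nu\}).\tag{14}$$
Integrating with $j=1$ gives $\int_K\rho=2r/\lambda_0+O(\varepsilon)$.

For $\varphi\in C[-1,1]$, let $\|\varphi\|_*$ be the least uniform error of one piece for a $\nu$-fold primitive of $\varphi$, normalized so that $\|1\|_*=1$. This is a seminorm, and $\|\varphi\|_*=O(\max|\varphi|)$. We claim that
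$$1\le\|1+at\|_*\le1+a^2\qquad(a\in\mathbb R).\tag{15}$$
Reflection gives $\|1+at\|_*=\|1-at\|_*$, so the triangle inequality proves the lower bound. For the upper bound, consider
$$Q(t)=C_\nu(t)-\frac a{\nu(\nu+1)}(1-t^2)C_\nu'(t).$$
By parity, $Q^{(\nu)}=C_\nu^{(\nu)}\cdot(1+at)$. Also $Q(\cos\vartheta)=\cos\nu\vartheta-\frac a{\nu+1}\sin\vartheta\sin\nu\vartheta$, so $|Q|\le\sqrt{1+a^2}$. The least error for $C_\nu$ is 1, which proves (15).

By scaling, (14) and (15),
$$1=E(K)/\delta=(2r/\lambda_0)^\nu\,\big\|(\lambda_0\rho(c+rt))^\nu\big\|_*=(2r/\lambda_0)^\nu+O(\varepsilon).$$
Hence $2r/\lambda_0=1+O(\varepsilon)$. ∎

**Theorem 5.2** *Let $f\in C^{\nu+2}(\mathbb D)$. Suppose that $\mathbb D$ is divided into $s$ intervals, in the interior of each of which $p\ne0$ and $|p|^{-1/\nu}$ is convex or concave. Let $V=\sqrt{\max\{0,(\log|p|)''\}}$. Then, for every $\delta>0$,*
$$\Big|n^*(\delta)-\int_{\mathbb D}\rho\Big|=O\Big(s+\int_{\mathbb D}V\Big).$$

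**Proof** Differentiating $\log\lambda$ twice gives
$$\lambda'^2=\lambda\lambda''+\frac{\lambda^2(\log|p|)''}{\nu}\le\lambda\lambda''+\frac{\lambda^2V^2}2.$$
At each point where $p\ne0$, it follows that
$$|\lambda'|\le\lambda V\qquad\text{or}\qquad\lambda'^2\le2\lambda\lambda''.\tag{16}$$

Cut $\mathbb D$ into at most $3s$ intervals $Y$, inside each of which $\lambda'$ is monotone and either $|\lambda'|\le1/2$ or $|\lambda'|\ge1/2$. Each cut raises the optimal number of pieces by at most one. It suffices to prove an error bound $O(1+\int_YV)$ on each $Y$.

*Case $|\lambda'|\le1/2$.* Here $\lambda$ is bounded, so $p\neq0$ at the endpoints as well. By (16), $\lambda'^2\rho\le V/2+2|\lambda''|$, and therefore $\int_Y\lambda'^2\rho\le\frac12\int_YV+2$.

Divide $Y$ into successive maximal feasible intervals. Every such interval $K$ except the last has $E(K)=\delta$, and then
$$\sigma_K^2\le\omega_K+\min_K\lambda'^2\le\omega_K+2\int_K\lambda'^2\rho.$$
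Monotonicity of $\lambda'$ gives $\sum_K\omega_K\le1$. Summing the estimates of Proposition 5.1 proves the bound, since the last interval contributes $O(1)$.

*Case $|\lambda'|\ge1/2$.* By reflection, assume $\lambda'\ge1/2$. By (16), $\rho\le2V+2|\lambda''|/\lambda'^2$. Since $1/\lambda'$ is monotone with values in $(0,2]$, we get $\int_Y\rho\le2\int_YV+4$.

On a subinterval $K=[a,y]$ of $Y$ we have $(x-a)\rho(x)\le2$. The Taylor polynomial of $f$ at $y$ gives
$$E(K)\le\frac1{m!}\int_a^y(x-a)^m|p(x)|\,dx\le\frac{2^m\mu}{m!}\,\delta\int_K\rho.$$
So $1+O(\int_Y\rho)$ pieces suffice on $Y$. The number of pieces and the integral are both $O(1+\int_YV)$. ∎

**Corollary 5.3** *For every real polynomial $f$ of degree $d\ge1$, every compact interval $\mathbb D$ and every $\delta>0$,*
$$n^*(\delta)=\int_{\mathbb D}\Big(\frac{|f^{(m+1)}(x)|}{(m+1)!\,2^{2m+1}\,\delta}\Big)^{1/(m+1)}dx+O(d).$$
*The constant depends only on $m$, and $O(d)$ cannot be replaced by $o(d)$. For $f$ analytic on $\mathbb D$, the same formula holds with a remainder bounded independently of $\delta$.*

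**Proof** The case $p\equiv0$ is immediate. Otherwise, $\lambda''$ has the sign of $(\nu+1)p'^2-\nu pp''$. For a polynomial, cutting at the zeros of $p$ and the sign changes of this expression gives $s\le3d+1$.

A real zero of $p$ contributes a negative term to $(\log|p|)''$. A non-real zero $a+iy$ contributes
$$\frac{y^2-(x-a)^2}{(y^2+(x-a)^2)^2}\le\Big(\frac{|y|}{y^2+(x-a)^2}\Big)^2.$$
Thus $V$ is at most the sum of the functions $|y|/(y^2+(x-a)^2)$. Each has integral $\pi$ over $\mathbb R$, so $\int_{\mathbb D}V\le\pi d$, and Theorem 5.2 applies.

For analytic $f$, the same cuts give a finite $s$. Also $p$ is a polynomial with real zeros times a nonvanishing analytic function, so $V$ is bounded.

For sharpness, take $f=\delta C_d$ on $[-1/2,1/2]$, for which $n^*(\delta)=1$. Differentiating $\cos(d\arccos x)$ gives
$$C_d^{(\nu)}(x)=d^\nu(1-x^2)^{-\nu/2}\cos(d\arccos x-\nu\pi/2)+O(d^{\nu-1}).$$
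For large $d$, the integral is therefore at least a positive constant times $d$. ∎

As an illustration, take $m=1$ and $f(x)=2x^2+x^3$ on $[-2.5,2.5]$. For $\delta=0.1$, $0.05$, $0.01$ and $0.005$, the integral is approximately $10.48$, $14.82$, $33.14$ and $46.87$. The optima reported by Ngueveu (2019, Table 2) are $11$, $15$, $34$ and $47$.

## 6 Limitations

Theorem 4.2 does not decide exactly how many pieces are needed when the tolerance is within $2^{-b}$ of a value at which $n^*$ jumps. We do not know whether this can be done in polynomial time. The algorithm has not been implemented, and it cannot shorten an explicit listing of the pieces.

Some restriction on $f$ is also necessary. The next proposition shows that analyticity in Corollary 4.3 cannot be replaced by smoothness when the interval is part of the input, unless #P can be solved in polynomial time. Its construction adapts the hardness proof for integration of Friedman (1984). We write $n_K^*$ for the optimal number of pieces on an interval $K$.

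**Proposition 6.1** *Let $m=1$. There is a function $f\in C^\infty[0,1]$, evaluable in polynomial time and with $1\le f''\le3$, for which the following problem is #P-hard under Turing reductions. Given a rational interval $K\subseteq[0,1]$ and a rational $\delta\in(0,1)$, return an integer between $n_K^*(\delta+\delta^2)$ and $n_K^*(\delta)$.*

**Proof** Let $\chi(t)$ be a small positive rational multiple of $\exp(-1/(t(1-t)))$ on $(0,1)$, extended by zero, with $|\chi''|\le1$. Encode Boolean formulas by integers $s\ge1$. A code of $k$ bits is regarded as a formula in $k$ variables, some of which may be unused. Invalid codes are regarded as unsatisfiable.

Divide $[1/(s+1),1/s]$ into $2^k+1$ slots of equal length $a\ge2^{-3k-1}$. The first $2^k$ slots correspond to the assignments. Mark the slots of the satisfying assignments, and the last slot. With $\theta=2^{-k^2}$, define
$$f(x)=x^2+\theta a^2\chi\big((x-x_0)/a\big)$$
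on each marked slot $[x_0,x_0+a]$, and $f(x)=x^2$ elsewhere. For each fixed $j$, $\theta a^{2-j}\to0$ as $s\to\infty$, so $f$ is $C^\infty$. It satisfies $1\le f''\le3$. Evaluating it requires testing only one assignment.

Call $\int_K(\sqrt2-\sqrt{f''})$ the *deficit* of $K$. Unmarked slots have deficit zero. All marked slots of a formula have the same deficit. Since $\int\chi''=0$ and the square root is strongly concave on $[1,3]$, this deficit is at least a constant times $a\theta^2$. The number of marked slots is the deficit of $[1/(s+1),1/s]$ divided by that of its last slot. Polynomially many digits of two integrals of $\sqrt{f''}$ thus determine the number of satisfying assignments.

Divide $K$ into successive maximal feasible intervals. As $f''$ is Lipschitz and at least 1, formula (13) gives $\int_{K'}\rho=1+O(|K'|)$ for each of these intervals $K'$ except the last, which contributes $O(1)$. Here the constants depend only on the fixed function $f$. Hence
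$$n_K^*(\delta)=\frac1{4\sqrt\delta}\int_K\sqrt{f''}+O(1).$$
Replacing $\delta$ by $\delta+\delta^2$ changes the right side by $O(1)$. Any valid answer therefore gives $\int_K\sqrt{f''}$ within $O(\sqrt\delta)$, and a tolerance with polynomially many bits suffices. ∎

## 7 Conclusion

The maximal pieces that solve the nnc fitting problem are defined sequentially, but they need not be computed sequentially. For explicit piecewise polynomial corridors and pieces of fixed degree, their number and any one of them can be obtained in polynomial time, up to an accuracy $2^{-b}$ on the corridor. For polynomials under an absolute tolerance, an integral gives their number up to a constant times the degree. Two questions remain open: the exact count at tolerances where $n^*$ jumps, and the extension of Theorem 4.2 to approximators that must be continuous.
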